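# Approximate Cross-Validation Controls False Discoveries in Graphical Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Approximate cross-validation (ACV) is a fast way to tune the graphical lasso, but it selects false edges. The known remedy is a second stage of tests calibrated by normal quantiles. We show that ACV is already a multiple testing procedure, with a level set by the split ratio. If a fraction $\theta$ of the sample is used for training, the selected penalty asymptotically solves a Benjamini–Hochberg equation at level $2\theta/(1+\theta)$, with discoveries weighted by the curvature of the loss. For weakly correlated variables this level is exactly the limiting false discovery proportion. The result allows $p$ to be any power of $n$ and the data to be non-Gaussian. Comparing two-fold with three-fold ACV then gives a graph with any prescribed false discovery rate, without test statistics or quantiles. When irrepresentability fails, the conclusions hold for false edges beyond a fixed graph distance.

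## 1 Introduction

Cross-validation (CV) is attractive for structure learning because it needs a validation loss and no analytic calibration. Its drawback is over-selection. Lyu, Kolar and Aragam [1] recently studied this tradeoff for the graphical lasso, replacing each refit by a one-step update. They proved that the resulting ACV rule is inconsistent, that it retains the true edges, and that partial correlation tests can remove the others.

Their inconsistency theorem is for fixed $p$, and their positive results are proved in a regime where $p^2\log(np)=O(n^{4/5})$. Both concern leave-one-out ACV, while their large experiments use three folds. Moreover, the testing stage brings back the calibration that CV was meant to avoid. Two questions remain: How many false edges does ACV select in high dimensions, and can cross-validation itself control that number?

We answer both questions. Our contributions are as follows:

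1. **An exact law for over-selection.** We determine the number of false edges to first order, for $p$ polynomial in $n$. The law covers leave-one-out and every fixed split ratio, including the $K$-fold rule of [1].
2. **The split ratio as a false discovery level.** ACV finds a weighted Benjamini–Hochberg threshold, although it is given no null distribution and no multiplicity correction.
3. **Calibration by cross-validation alone.** The number of false edges is proportional to $K-1$. Two runs of ACV therefore reveal the number of true discoveries, which gives asymptotically exact control at any level.

### 1.1 Problem set-up

We observe $n$ independent copies of a centered vector $X\in\mathbb R^p$ with covariance $\Sigma$ and precision matrix $\Theta=\Sigma^{-1}$. The graph $G=([p],E)$ joins $i\ne j$ when $\Theta_{ij}\ne0$. Its graph distance $d(i,j)$ is infinite between components. Let $S$ be the uncentered sample covariance and $L(M;S)=-\log\det M+\operatorname{Tr}(SM)$. The graphical lasso is

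$$
\widehat\Theta^\lambda=\arg\min_{M\succ0}\;L(M;S)+\lambda\sum_{i,j}w_{ij}|M_{ij}|,
$$

where $w_{ij}=1$ for $i\ne j$. We allow both $w_{ii}\equiv1$, as in [1], and $w_{ii}\equiv0$. Write $\widehat E_\lambda$ for the selected edges and $Q(\lambda)=L(\widehat\Theta^\lambda;S)$ for the training loss. For an integer $\rho\ge1$, define

$$
V_\rho(\lambda)=\#\{\{i,j\}\in\widehat E_\lambda:d(i,j)>\rho\},\qquad
\mathrm{FDP}_\rho(\lambda)=\frac{V_\rho(\lambda)}{\max(|\widehat E_\lambda|,1)}.
$$

Thus $\mathrm{FDP}_1$ is the usual false discovery proportion. A larger $\rho$ excludes the short-range errors that the graphical lasso can make even without noise. A related criterion, which counts only edges between components, appears in [2].

We treat matrices as vectors indexed by ordered pairs $e=(i,j)$, with Frobenius inner product $\langle\cdot,\cdot\rangle$. The largest absolute entry is $\|\cdot\|_\infty$ and the largest absolute row sum is $\|\cdot\|_{\rm row}$. Principal submatrices and their inverses are padded with zeros. We put $\Gamma=\Sigma\otimes\Sigma$, and $\bar\Phi$ is the standard normal upper tail.

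### 1.2 Cross-validation for graph selection

Prediction-based tuning is known to be inconsistent for graph recovery [3, 4]. These results bound the probability of exact recovery and do not count the errors. Work on ACV has mostly concerned the accuracy of the validation loss [5, 6]. For least-squares subset selection, CV with training fraction $\theta$ acts like a penalty of $1+1/\theta$ per parameter [7, 8]. The same constant appears below.

Abramovich et al. [9] connect the Benjamini–Hochberg procedure [10] to penalties built from normal quantiles. Closest in spirit to our result, Loubes and Massart [11] observe that $C_p$ along an orthogonal Lasso path amounts to a random penalty of a similar type. Exact asymptotics for Lasso false discoveries and cross-validated penalties are available for regression with independent Gaussian predictors [12, 13]. For graphs, Liu [14] controls the false discovery rate with calibrated edge statistics, and Luo et al. [15] estimate it along the path. To our knowledge, a false discovery level has not previously been identified for ACV.

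Section 2 defines the ACV rule, Section 3 states the main theorem, and Section 4 interprets it. Section 5 gives the calibrated procedure. Proofs are in the appendices.

## 2 Approximate cross-validation for graph selection

Divide the sample into $K$ equal folds. Split $k$ trains on folds $k+1,\dots,k+m$ modulo $K$ and validates on the others, giving sample covariances $S_k^{\rm tr}$ and $S_k^{\rm val}$. Set

$$
\theta=m/K,\qquad r=(1-\theta)/\theta .
$$

Either $1\le m<K$ are fixed, or $(K,m)=(n,n-1)$, which is leave-one-out. Ordinary $K$-fold splitting has $m=K-1$.

Let $\widehat{\mathcal S}$ be the support of $\widehat\Theta=\widehat\Theta^\lambda$, and let $\widehat\Sigma=\widehat\Theta^{-1}$. The approximate fits and their score are

$$
\widetilde\Theta_k=\widehat\Theta+\widehat A\,(S-S_k^{\rm tr}),\qquad
\mathrm{ACV}(\lambda)=\frac1K\sum_{k=1}^K L(\widetilde\Theta_k;S_k^{\rm val}).
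$$

The score is $+\infty$ if some fit is not positive definite. We treat two updates:

$$
\widehat A=\big[(\widehat\Sigma\otimes\widehat\Sigma)_{\widehat{\mathcal S}\widehat{\mathcal S}}\big]^{-1}\ \ \text{(Newton)},\qquad
\widehat A=(\widehat\Theta\otimes\widehat\Theta)_{\widehat{\mathcal S}\widehat{\mathcal S}}\ \ \text{(masked)}.
$$

The first is the Newton step on the support, as in [6]. The second is the update of [1]; see also [16].

We stop the path once the graph becomes dense. With $\sup\emptyset=0$, let

$$
\lambda_{\min}=\sup\{\lambda\le n^{-1/3}:|\widehat E_\lambda|>p\log p\}.
$$

The selected penalty $\widehat\lambda$ is any measurable $\lambda>\lambda_{\min}$ whose score is within $1/n$ of the infimum over this range.

With $\widehat Z_e=w_e\operatorname{sign}(\widehat\Theta_e)$, the *weighted size* of the selected graph is

$$
W(\lambda)=\tfrac12\big\langle\widehat Z,\big[(\widehat\Sigma\otimes\widehat\Sigma)_{\widehat{\mathcal S}\widehat{\mathcal S}}\big]^{-1}\widehat Z\big\rangle .
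$$

When $\widehat\Sigma$ is close to the identity and the diagonal is unpenalized, $W(\lambda)$ is close to $|\widehat E_\lambda|$. Finally, with $\mu_a=p^{-1}\sum_i\Theta_{ii}^a$, define the *level*

$$
q=\frac{1}{1+r/2}=\frac{2\theta}{1+\theta}\ \ \text{(Newton)},\qquad
q=\frac1{\mu_1^2+r\mu_2^2/2}\ \ \text{(masked)}. \tag{1}
$$

## 3 Over-selection of ACV

We let $n\to\infty$ under the following assumptions, with fixed $\tau,\kappa>1$.

- **(A1)** *High-dimensionality.* $n^{1/\tau}\le p\le n^\tau$.
- **(A2)** *Nonsingularity.* $\Sigma_{ii}=1$, and the eigenvalues of $\Sigma$ lie in $[1/\kappa,\kappa]$.
- **(A3)** *Subexponential growth.* Balls of radius $x$ in $G$ have at most $\gamma(x)$ nodes, for a fixed function with $\log\gamma(x)=o(x)$.
- **(A4)** *Moments.* The coordinates of $X$ are uniformly sub-Gaussian. Their fourth cumulants satisfy $|\operatorname{cum}(X_i,X_j,X_k,X_l)|\le\kappa e^{-\operatorname{diam}\{i,j,k,l\}/\kappa}$, with the diameter taken in $G$. Also, $\operatorname{Var}(X^\top MX)\ge\kappa^{-2}\sum_{i\ne j}M_{ij}^2$ for symmetric $M$.
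- **(A5)** *Some detectable edges.* At least $p/\kappa$ edges have $|\Theta_{ij}|\ge a_n\sqrt{\log p/n}$, where $a_n\to\infty$.

Band graphs, lattices and graphs with bounded components satisfy (A3). For Gaussian data, (A4) follows from (A2). The edges not covered by (A5) may be arbitrarily weak. Since $\Theta_{ii}\ge1$, both levels in (1) lie in $(0,1)$.

Throughout, $\rho$ is fixed and of one of three kinds.

- **(R1)** $\rho\ge\rho_0$, a constant depending only on $\kappa$ and $\gamma$. No further condition is needed.
- **(R2)** $\rho=1$ and $\|\Theta-I\|_{\rm row}\le0.4$.
- **(R3)** $\rho=1$, every edge satisfies the bound in (A5), and $\|\Gamma_{T^cT}\Gamma_{TT}^{-1}Z_T\|_\infty\le1-\eta$ for a fixed $\eta>0$.

Here $T=\operatorname{supp}\Theta$ and $(Z_T)_e=w_e\operatorname{sign}\Theta_e$. The last inequality is implied by the irrepresentability condition of [17].

**Theorem 3.1 (False discovery law).** *Assume (A1)–(A5). For either update,*

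$$
\frac{V_\rho(\widehat\lambda)}{W(\widehat\lambda)}=q+o_P(1),\qquad
\frac{p^2\,\bar\Phi(\sqrt n\,\widehat\lambda)}{W(\widehat\lambda)}=q+o_P(1). \tag{2}
$$

*Moreover, there are random variables $s_0,W_0$ that do not depend on the splits or the update, and constants $c,C>0$, such that:*

1. *With probability tending to one, $s_0,W_0\in[cp,Cp]$ and $\|\widehat\Theta^{\widehat\lambda}-\Theta\|_\infty\le C\sqrt{\log p/n}$.*
2. *$|\widehat E_{\widehat\lambda}|=s_0+V_\rho(\widehat\lambda)+o_P(p)$.*
3. *If $\limsup q<1$, then $V_\rho(\widehat\lambda)=\dfrac{q}{1-q}\,W_0+o_P(p)$.*
4. *If $q\to1$, then $\mathrm{FDP}_\rho(\widehat\lambda)\to1$ in probability.*

The selected graph therefore has two parts. A core of $s_0$ short-range edges is common to all versions of ACV. The remaining edges are noise, and the splitting scheme determines their number. Part 1 gives the pre-screening property for all edges stronger than $C\sqrt{\log p/n}$.

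## 4 False discovery control: An alternative perspective on inconsistency

There are about $p^2/2$ candidate edges, and $2\bar\Phi(\sqrt n\lambda)$ is the two-sided $p$-value at threshold $\lambda$. The second relation in (2) is thus the Benjamini–Hochberg equation at level $q$, with $W$ in place of the number of rejections.

The following heuristic explains why. Decrease $n\lambda^2/2$ at unit speed. Every selected coefficient is shrunk less, so $nQ/2$ falls at rate $W$. By Mills' ratio, the number $V$ of noise edges grows at rate $V$. Each new noise edge adds $1/q$ to $n(\mathrm{ACV}-Q)/2$. The two effects balance when $V/q=W$.

**Corollary 4.1 (Weak correlations).** *Assume (A1)–(A5), $\|\Theta-I\|_{\rm row}\to0$ and $w_{ii}\equiv0$. For either update,*

$$
\mathrm{FDP}_1(\widehat\lambda)=\frac{2\theta}{1+\theta}+o_P(1).
$$

In this regime two-fold ACV has limiting false discovery rate $2/3$, three-fold has $4/5$, and ten-fold has $18/19$. Training on one fold out of nineteen gives $0.1$. The customary splits over-select because they correspond to large nominal levels.

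**Corollary 4.2 (Irrepresentable models).** *Assume (A1)–(A5) and (R3). Then $K$-fold ACV with the Newton update contains $G$ with probability tending to one, and its number of false edges is*

$$
(K-1)\,\langle Z_T,\Gamma_{TT}^{-1}Z_T\rangle+o_P(p).
$$

The two updates can differ sharply for leave-one-out. The Newton update has $q\to1$, so almost every selected edge is false. The masked update has $q=(p/\operatorname{Tr}\Theta)^2+o(1)$, so $\mathrm{FDP}_\rho$ stays away from one whenever $\liminf\operatorname{Tr}\Theta/p>1$.

## 5 Calibrating the ACV-selected graph

For strongly correlated variables, the ratio $W_0/s_0$ depends on the model. It can be eliminated by running ACV twice, since $q/(1-q)=2(K-1)$ for $K$-fold Newton ACV.

> **Algorithm 1: Self-calibrated ACV**
>
> **Require:** data with $n$ divisible by 6, and a level $\alpha\in(0,1)$.
>
> 1. Run two-fold and three-fold ACV with the Newton update. Let $N_2$ and $N_3$ be the numbers of selected edges.
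> 2. Set $\widehat s=2N_2-N_3$.
> 3. Return $\widehat E_{\lambda_\alpha}$, where $\lambda_\alpha=\inf\{\lambda>\lambda_{\min}:|\widehat E_\lambda|\le\max(\widehat s,0)/(1-\alpha)\}$.

**Theorem 5.1.** *Assume (A1)–(A5) and fix $\alpha\in(0,1)$. Then $\widehat s/s_0\to1$ in probability, and*

$$
\mathrm{FDP}_\rho(\lambda_\alpha)\to\alpha
$$

*in probability and in mean. With probability tending to one, the output contains every edge with $|\Theta_{ij}|>C\sqrt{\log p/n}$. Under (R3), also $\widehat s/|E|\to1$ in probability.*

The algorithm uses a single regularization path and never refits. Under (R2) it controls the ordinary false discovery rate even when some edges are too weak for exact recovery.

## 6 Conclusion and limitations

The over-selection of ACV follows an explicit law governed by the split ratio. This law lets cross-validation estimate and control its own false discoveries.

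The guarantee concerns the proportion of errors and does not give exact recovery. It is asymptotic, the proof gives no useful rate, and we report no simulations. We assume unit variances and a truncated path. Assumption (A3) excludes expanders and graphs with hubs. Exact refitting, which allows the support to change between folds, is not covered.

## A Analysis of the ACV estimate

Constants $c,C>0$ may change between lines. Absolute values and inequalities between matrices are entrywise. Put

$$
B=\sqrt n\,\Theta,\quad \xi=\sqrt n(\Sigma-S),\quad t=\sqrt n\,\lambda,\quad g^k=\sqrt{n/r}\,(S-S_k^{\rm tr}),\quad\Omega=\Theta\otimes\Theta .
$$

Let $\nu(t)=p^2\bar\Phi(t)$, and define $t_*$ by $\nu(t_*)=p$, so that $t_*^2\sim2\log p$. Set

$$
u=(t^2-t_*^2)/2,\qquad\ell=1+\log\log p,\qquad\mathcal I=\{t>0:|u|\le\ell\}.
$$

Uniformly on $\mathcal I$, we have $t=t_*+o(1)$ and, by Mills' ratio, $\nu(t)=pe^{-u}(1+o(1))$.

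### A.1 The quadratic model

For arbitrary data $(B,\xi,t)$, let $\beta$ be the unique minimizer over all $p\times p$ matrices of

$$
\tfrac12\langle\beta-B,\Gamma(\beta-B)\rangle-\langle\xi,\beta-B\rangle+t\sum_ew_e|\beta_e| .
$$

It is symmetric when the data are. Define

$$
D=\beta-B,\qquad U=\Gamma D,\qquad Y=\xi-U,\qquad y=Y+\beta .
$$

The KKT conditions are $Y_e\in tw_e\,\partial|\beta_e|$. Off the diagonal, $\beta_e$ is therefore the soft-thresholding of $y_e$ at level $t$.

For $e=(i,j)$ and $f=(k,l)$, set $d(e,f)=\max\{d(i,k),d(j,l)\}$. The symbol $\mathcal M$ denotes a kernel $\mathcal M_{ef}=Ce^{-c\,d(e,f)}$. An operator is *local* if its entries are bounded in absolute value by such a kernel. By (A3), products of local operators are local. Local operators are also bounded for $\|\cdot\|_\infty$, $\|\cdot\|_F$, $\|\cdot\|_{\rm row}$ and the entrywise $\ell_1$ norm. Indeed, $\mathcal M|x|\le CH|x|H$, where $H_{ik}=e^{-c\,d(i,k)/2}$ is symmetric with bounded row sums.

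**Lemma A.1 (Locality).**

*(a) The operators $\Omega$ and $\Gamma$ are local, and so is $\Gamma_{\mathcal{SS}}^{-1}$, uniformly in $\mathcal S$.*

*(b) For two sets of data, each of $|U-U'|$, $|D-D'|$ and $|(y-B)-(y'-B')|$ is at most*

$$
\mathcal M\big(|\xi-\xi'|+\min\{|B-B'|,\max(t,t')\}\big)+C|t-t'| .
$$

*(c) If $A_{\mathcal S}$ denotes $\Gamma_{\mathcal{SS}}^{-1}$ or $\Omega_{\mathcal{SS}}$, then*

$$
\|A_{\mathcal S}x-A_{\mathcal S'}x\|_F^2\le C\sum_{e\in\mathcal S\triangle\mathcal S'}(\mathcal M|x|)_e^2 .
$$

*(d) For symmetric data and $i\ne j$, increasing both $\xi_{ij}$ and $\xi_{ji}$ by $x>0$ increases $y_{ij}$ by at least $cx$.*

The proof is in Appendix D.1. Part (a) implies that $\Sigma_{ik}=\Gamma_{(i,j),(k,j)}$ decays exponentially in $d(i,k)$.

Take $R=\lceil C_0\log n\rceil$, with $C_0$ large enough for two properties. First, each of the finitely many kernels used below satisfies $\sum_{f:d(e,f)>R}\mathcal M_{ef}\le n^{-2}$. Second, covariances and fourth cumulants of nodes with diameter above $R$ are at most $n^{-2}$ in absolute value. Balls of radius $O(R)$ have $n^{o(1)}$ elements.

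Call $e=(i,j)$ *short* if $d(i,j)\le\rho$, and *far* if $d(i,j)>4R$. Write $\mathcal B_e=\{f:d(e,f)\le R\}$. Fix $\delta\in(0,1/3)$ with $2(1-3\delta)^2>2-1/\kappa$. A far pair $e$ is *regular* if at most one $f\in\mathcal B_e$ has $|\xi_f|>(1-3\delta)t_*$, and none has $|\xi_f|>(1+\delta)t_*$.

**Lemma A.2 (Noise).** *Statements (a)–(d) hold with probability tending to one.*

*(a) $\|\xi\|_\infty\le Ct_*$ and $\max_k\|g^k\|_\infty\le C\log n$.*

*(b) Each row of $|\xi|$ has at most $n^{0.01}$ entries above $t_*-2$.*

*(c) At most $p^{1-c}$ far pairs are not regular.*

*(d) Let $b_e\in[0,C]$ be deterministic, and let $\psi_e=1$ or $\psi_e=K^{-1}\sum_k(g_e^k)^2$. Then*

$$
\sup_{|t-t_*|\le1}\Big|\sum_{e\text{ far}}b_e\psi_e\mathbf 1\{|\xi_e|>t\}-2\bar\Phi(t)\sum_eb_e\Big|\le p^{1-c}.
$$

*In addition:*

*(e) For fixed $x>0$, $\max_e\Pr\{(\mathcal M|\xi|)_e>xt_*\}\le2p^{-c}$, where $c$ depends on $x$.*

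*(f) For any $\epsilon_n\to0$, $\max_{i\ne j}\Pr\{\,\big||y_{ij}(t_*)|-t_*\big|\le\epsilon_n\}\to0$.*

The proof is in Appendix D.2. We work from now on in the event where (a)–(d) hold, for the finitely many weights used below.

### A.2 Reduction to the quadratic model

For the graphical lasso, define

$$
\widehat D=\sqrt n(\widehat\Theta-\Theta),\qquad\widehat U=\sqrt n(\Sigma-\widehat\Sigma),\qquad\widehat y=\xi-\widehat U+\sqrt n\,\widehat\Theta .
$$

**Lemma A.3.** *Let $t_*-1\le t\le n^{1/6}$ and $b=t+n^{0.02}$. Then $U,\widehat U,D,\widehat D$ have row norm at most $Cb$. The differences $\widehat U-U$, $\widehat D-D$ and $\widehat y-y$ have row norm at most $Cn^{-1/2}b^2$.*

*Proof.* Let $\xi'_e$ be $\xi_e$ clipped to $[-tw_e,tw_e]$. The data $(0,\xi',t)$ have solution zero. Lemma A.1(b) gives

$$
|U|+|D|\le\mathcal M\big(t_*\mathbf 1\{|\xi|>t\}+t\mathbf 1_T\big), \tag{3}
$$

whose row norm is at most $Cb$ by Lemma A.2(b).

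We next use a fixed point argument, as in [17]. For symmetric $U'$ with $\|U'-U\|_{\rm row}\le1$, the matrix $\Sigma-n^{-1/2}U'$ is positive definite. Its Neumann series gives

$$
\sqrt n(\Sigma-n^{-1/2}U')^{-1}=B+\Omega U'+\mathcal R(U'),\qquad\|\mathcal R(U')\|_{\rm row}\le Cn^{-1/2}b^2=o(1).
$$

Map $U'$ to the matrix $U$ of the quadratic problem with data $(B+\mathcal R(U'),\xi,t)$. By Lemma A.1(b), this map is continuous and takes values within $Cn^{-1/2}b^2$ of the original $U$. Brouwer's theorem gives a fixed point $U'$.

At the fixed point, the quadratic KKT conditions are exactly the graphical lasso KKT conditions for $(\Sigma-n^{-1/2}U')^{-1}$. By uniqueness, $U'=\widehat U$. The remaining bounds follow from $\widehat D=\Omega\widehat U+\mathcal R(\widehat U)$. ∎

We record three consequences for $t\in\mathcal I$. First, $D=\Omega(\xi-Y)$ and $\|Y\|_\infty\le t$, so

$$
\|D\|_\infty+\|\widehat D\|_\infty\le Ct_* . \tag{4}
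$$

Second, every selected edge has $|\xi_e-\widehat U_e|=t$. Hence $|\xi_e|>t_*-2$ or $|\widehat U_e|\ge1$, and the selected graph has maximum degree at most $Cn^{0.02}$.

Third, let $A_{\mathcal S}=\Gamma_{\mathcal{SS}}^{-1}$ for the Newton update and $A_{\mathcal S}=\Omega_{\mathcal{SS}}$ for the masked update. The matrices $\widehat\Sigma-\Sigma$ and $\widehat\Theta-\Theta$ have row norm $O(n^{-0.48})$. Lemma A.1(a) and a Neumann series give

$$
\|\widehat\Sigma\otimes\widehat\Sigma-\Gamma\|_{\rm row}+\|\widehat A-A_{\widehat{\mathcal S}}\|_{\rm row}\le Cn^{-0.48}. \tag{5}
$$

By symmetry, the same bound holds in operator norm.

### A.3 The selected support

Let $\mathcal S_0$ be the set of short pairs in the support of $\beta(t_*)$, and let $Z_0$ have entries $w_e\operatorname{sign}\beta_e(t_*)$ on $\mathcal S_0$. Define $s_0$ as the number of unordered off-diagonal pairs in $\mathcal S_0$, and put

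$$
W_0=\tfrac12\langle Z_0,\Gamma_{\mathcal S_0\mathcal S_0}^{-1}Z_0\rangle .
$$

Neither depends on the splits or the update. There are $O(p)$ short pairs. By (4), $\mathcal S_0$ contains the diagonal and the edges in (A5), with their true signs. Thus $s_0,W_0\in[cp,Cp]$.

Let $F_t$ be the set of regular far pairs with $|\xi_e|>t$. Give $\mathcal S_t^\circ=\mathcal S_0\cup F_t$ the signs of $\beta(t_*)$ on $\mathcal S_0$ and the signs of $\xi$ on $F_t$.

**Lemma A.4.** *For $t\in\mathcal I$, the signed supports of $\beta(t)$ and $\widehat\Theta^\lambda$ agree with $\mathcal S_t^\circ$ outside a set $\mathcal X_t$ satisfying*

$$
\sup_{t\in\mathcal I}\ \sum_{e\in\mathcal X_t}\Big(1+\frac1K\sum_k(\mathcal M|g^k|)_e^2\Big)=o_P(p).
$$

*Proof.* We treat the three kinds of pairs in turn.

**Far pairs.** Let $e$ be regular. Define $\beta'$ by soft-thresholding $\xi$ at $t$ on $\mathcal B_e$, with zeros elsewhere. It has at most one nonzero entry, of size at most $2\delta t_*$. Put $\xi'=\xi$ on $\mathcal B_e$ and $\xi'=\Gamma\beta'$ elsewhere.

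Since $\Gamma$ has unit diagonal and entries bounded by one, $\beta'$ satisfies the KKT conditions for $(0,\xi',t)$. Moreover, $y'_e=\xi_e$ if $|\xi_e|>(1-3\delta)t_*$, and $|y'_e|\le(1-\delta)t_*$ otherwise.

These data agree with $(B,\xi,t)$ on $\mathcal B_e$. Lemmas A.1(b) and A.3 show that $y_e$ and $\widehat y_e$ are within $Cn^{-0.46}$ of $y_e'$. Both signed supports therefore agree with $\mathcal S_t^\circ$ at $e$ unless $\big||\xi_e|-t\big|\le n^{-1/4}$. By Lemma A.2(c,d), there are $O(p^{1-c})$ exceptional far pairs, uniformly in $t$.

**Intermediate pairs.** Let $y^0$ correspond to the noiseless data $(B,0,t_*)$. We claim that, for some fixed $\eta>0$,

$$
|y^0_{ij}|\le(1-\eta)t_*\quad\text{whenever }d(i,j)>\rho . \tag{6}
$$

- Under (R1), comparison with $(0,0,t_*)$ gives $|y^0_{ij}|\le t_*(\mathcal M\mathbf 1_T)_{ij}\le Ct_*e^{-c\,d(i,j)}$. Choose $\rho_0$ to make this at most $t_*/2$.
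- Under (R2), $y^0=(I-\Omega)Y^0$ off $T$, and $\|I-\Omega\|_{\rm row}\le1.4^2-1<1$.
- Under (R3), $B-t_*\Gamma_{TT}^{-1}Z_T$ has the signs of $B$ and satisfies the KKT conditions. Off $T$, we then have $y^0=t_*\Gamma_{T^cT}\Gamma_{TT}^{-1}Z_T$.

This proves (6). On $\mathcal I$, both $y$ and $\widehat y$ are within $\mathcal M|\xi|+o(1)$ of $y^0$. A pair with $\rho<d(i,j)\le4R$ can thus be selected only if $(\mathcal M|\xi|)_{ij}>\eta t_*/2$. There are $pn^{o(1)}$ pairs in this range, so Lemma A.2(e) leaves $O_P(p^{1-c})$ exceptions.

**Short pairs.** On $\mathcal I$, both $y(t)$ and $\widehat y(t)$ are within a deterministic $o(1)$ of $y(t_*)$. The diagonal stays positive by (4). An off-diagonal sign can change only if $\big||y_e(t_*)|-t_*\big|\le\epsilon_n$, for a deterministic $\epsilon_n\to0$. By Lemma A.2(f), such short pairs form a set $\mathcal X^0$ of size $o_P(p)$.

The first two groups contribute $O_P(p^{1-c}\log^2n)$ to the sum in the lemma. For the third, the entries of $g^k$ have bounded fourth moments, so

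$$
\frac1K\sum_k\sum_{e\text{ short}}(\mathcal M|g^k|)_e^4=O_P(p).
$$

By Cauchy–Schwarz, its contribution is $O_P(\sqrt{p\,|\mathcal X^0|})=o_P(p)$. ∎

### A.4 Evaluation of ACV

**Proposition A.5.** *For every $\lambda>0$, $\mathrm{ACV}(\lambda)\ge Q(\lambda)$. There is $\Pi_0=O_P(p)$, not depending on $t$, such that uniformly on $\mathcal I$, with $\nu=\nu(t)$ and $\lambda_*=t_*/\sqrt n$,*

$$
V_\rho(\lambda)=\nu+o_P(p),\qquad|\widehat E_\lambda|=s_0+\nu+o_P(p), \tag{7}
$$

$$
W(\lambda)=W_0+\nu+o_P(p+\nu), \tag{8}
$$

$$
\tfrac n2\{\mathrm{ACV}(\lambda)-Q(\lambda)\}=\Pi_0+\nu/q+o_P(p+\nu), \tag{9}
$$

$$
\tfrac n2\{Q(\lambda)-Q(\lambda_*)\}=W_0u+p-\nu+o_P(p+p|u|+\nu). \tag{10}
$$

*Proof.* Lemma A.2(c,d) gives $|F_t|=2\nu+o_P(p)$, where ordered pairs are counted. Lemma A.4 then gives (7).

**The validation gap.** Put $\Delta_k=\widetilde\Theta_k-\widehat\Theta=\sqrt{r/n}\,\widehat Ag^k$. We have $S_k^{\rm val}-S=g^k/\sqrt{nr}$ and $\sum_kg^k=0$. Terms linear in $g^k$ cancel on averaging. When all fits are positive definite, this yields

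$$
\mathrm{ACV}-Q=\frac1K\sum_k\Big[\frac1n\langle g^k,\widehat Ag^k\rangle+\operatorname{Tr}(\widehat\Sigma\Delta_k)-\log\det(I+\widehat\Sigma\Delta_k)\Big].
$$

The right side is nonnegative because $\widehat A\succeq0$ and $x\ge\log(1+x)$. This proves the first assertion.

On $\mathcal I$, (5) and Lemma A.2(a) give $\|\Delta_k\|_\infty\le Cn^{-1/2}\log n$. With the degree bound, $\max_k\|\Delta_k\|_{\rm op}\to0$. All fits are therefore positive definite. Expanding the logarithm and using (5),

$$
\tfrac n2(\mathrm{ACV}-Q)=(1+o(1))\,\Pi(\widehat{\mathcal S}),
$$

where

$$
\Pi(\mathcal S)=\frac1{2K}\sum_k\Big[\langle g^k,A_{\mathcal S}g^k\rangle+\frac r2\langle A_{\mathcal S}g^k,\Gamma A_{\mathcal S}g^k\rangle\Big].
$$

By Lemmas A.2(d) and A.4, the average over $k$ of the squared norm of $g^k$ on $\widehat{\mathcal S}\cup\mathcal S_t^\circ$ is $O_P(p+\nu)$. Lemma A.1(c) and Cauchy–Schwarz now give

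$$
\Pi(\widehat{\mathcal S})=\Pi(\mathcal S_t^\circ)+o_P(p+\nu).
$$

Each element of $F_t$ is at distance more than $R$ from the rest of $\mathcal S_t^\circ$. Up to $O(n^{-2})$ in operator norm, the restrictions of $\Gamma$ and $\Omega$ to $\mathcal S_t^\circ$ thus split into a block on $\mathcal S_0$ and a diagonal matrix on $F_t$. Put $\omega_{ij}=1$ for the Newton update and $\omega_{ij}=\Theta_{ii}\Theta_{jj}$ for the masked update. With $\Pi_0=\Pi(\mathcal S_0)=O_P(p)$,

$$
\Pi(\mathcal S_t^\circ)=\Pi_0+\frac12\sum_{e\in F_t}\Big(\omega_e+\frac r2\omega_e^2\Big)\frac1K\sum_k(g_e^k)^2+o_P(p+\nu).
$$

The average of $\omega_e+r\omega_e^2/2$ over all pairs is $1/q$. Lemma A.2(c,d) gives (9).

**The weighted size.** Repeat the support replacement and block decomposition with $A_{\mathcal S}=\Gamma_{\mathcal{SS}}^{-1}$ and the sign matrix in place of $g^k$. Changing the signs on $\mathcal X_t$ changes this matrix by $o_P(\sqrt p)$ in Frobenius norm. For the signed support $(\mathcal S,Z)$ of either $\widehat\Theta^\lambda$ or $\beta(t)$, with signs multiplied by $w_e$, we obtain

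$$
\tfrac12\langle Z,\Gamma_{\mathcal{SS}}^{-1}Z\rangle=W_0+\nu+o_P(p+\nu). \tag{11}
$$

Together with (5), this proves (8).

**The training loss.** Let $\mathcal Q(t)=\frac12\langle D,\Gamma D\rangle-\langle\xi,D\rangle$. A Taylor expansion at $\Theta$ gives

$$
n\{Q(\lambda)-L(\Theta;S)\}=\tfrac12\langle\widehat D,\Gamma\widehat D\rangle-\langle\xi,\widehat D\rangle+O(pn^{-1/2}\|\widehat D\|_{\rm op}^3).
$$

By Lemma A.3 and (4), this equals $\mathcal Q(t)+o(p)$.

The path $\beta(t)$ is continuous and piecewise linear, since the KKT conditions for each signed support are linear in $t$. On each piece, $\dot\beta=-\Gamma_{\mathcal{SS}}^{-1}Z$. Hence

$$
\mathcal Q'(t)=-\langle Y,\dot\beta\rangle=t\,\langle Z,\Gamma_{\mathcal{SS}}^{-1}Z\rangle .
$$

Insert (11), use $du=t\,dt$ and $\nu=pe^{-u}(1+o(1))$, and integrate. This gives (10). ∎

## B Evaluation on graph recovery

*Proof of Theorem 3.1.* We first locate the search range and then minimize the score.

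**The search range.** At $u=-\ell$, (7) gives $|\widehat E_\lambda|=(e+o_P(1))\,p\log p$. Hence $\lambda_{\min}$ corresponds to some $u\ge-\ell$, with probability tending to one.

Now let $u\ge\ell$ and $t\le n^{1/6}$. By Lemma A.2(d,e), only $O_P(p)$ pairs have $|\xi_e|>t_*$. From (3) and Lemma A.3, $\sum_e|\widehat U_e|=O_P(tp)$, uniformly in $t$. A selected edge with $|\xi_e|\le t_*$ has $|\widehat U_e|\ge t-t_*$. Therefore

$$
|\widehat E_\lambda|=O_P\Big(\frac{pt}{t-t_*}\Big)=O_P\Big(\frac{p\log p}{\ell}\Big)=o_P(p\log p).
$$

Together with (7), this shows that for each fixed $x$, the search range contains $\{u\ge-x\}$ with probability tending to one.

**Large penalties.** The training loss of a penalized estimator is nondecreasing in the penalty. For $u\ge\ell$, Proposition A.5 thus gives

$$
\tfrac n2\mathrm{ACV}(\lambda)\ge\tfrac n2Q(\lambda_*)+W_0\ell(1-o_P(1)).
$$

On the other hand, $\frac n2\mathrm{ACV}(\lambda_*)=\frac n2Q(\lambda_*)+O_P(p)$. Since $W_0\ge cp$ and $\ell\to\infty$, we have $\sqrt n\,\widehat\lambda\in\mathcal I$ with probability tending to one. Parts 1 and 2 follow from (4), (7) and Appendix A.3.

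**The minimizer.** Add (9) and (10). Up to a term that does not depend on $u$, and uniformly on $\mathcal I$,

$$
\frac n{2p}\mathrm{ACV}(\lambda)=\frac{W_0}p\,u+\Big(\frac1q-1\Big)e^{-u}+o_P(1)\,(1+|u|+e^{-u}). \tag{12}
$$

Suppose $\limsup q<1$. Both leading coefficients are bounded away from zero and infinity. They dominate the error for large $|u|$, so the selected value $\widehat u$ is $O_P(1)$. On bounded intervals the leading function is uniformly strongly convex. Therefore $\widehat u$ is within $o_P(1)$ of its minimizer, which means

$$
pe^{-\widehat u}=\frac q{1-q}\,W_0\,(1+o_P(1)).
$$

Equations (7) and (8) now give part 3 and both relations in (2).

Suppose instead that $q\to1$, and fix $x>0$. On $u\ge-x$, the right side of (12) is at least $-xW_0/p-o_P(1)$. At $u=-2x$ it equals $-2xW_0/p+o_P(1)$. Thus $\widehat u\to-\infty$ and $\nu(\sqrt n\,\widehat\lambda)/p\to\infty$ in probability. Equations (7) and (8) give part 4 and (2).

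Every subsequence has a further subsequence in one of these two cases, so (2) holds in general. ∎

## C False discovery control

*Proof of Corollary 4.1.* Condition (R2) holds for large $n$, and $\mu_1,\mu_2\to1$. Hence $q=2\theta/(1+\theta)+o(1)$ for both updates. By Lemma A.3, $\|\widehat\Sigma-I\|_{\rm op}=o_P(1)$ at $\widehat\lambda$. Since the diagonal is unpenalized,

$$
W(\widehat\lambda)=\tfrac12\|\widehat Z\|_F^2\,(1+o_P(1))=|\widehat E_{\widehat\lambda}|\,(1+o_P(1)).
$$

Now apply (2). ∎

*Proof of Corollary 4.2.* Under (R3), the short pairs are exactly $T$. By (4), all of them are selected with their true signs. Thus $s_0=|E|$ and $W_0=\frac12\langle Z_T,\Gamma_{TT}^{-1}Z_T\rangle$ with probability tending to one. Apply part 3 of Theorem 3.1 with $q/(1-q)=2(K-1)$. ∎

*Proof of Theorem 5.1.* Theorem 3.1 gives

$$
N_2=s_0+2W_0+o_P(p),\qquad N_3=s_0+4W_0+o_P(p),
$$

with the same $s_0$ and $W_0$. Hence $\widehat s=s_0+o_P(p)$.

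By Appendix B, $\sqrt n\,\lambda_{\min}$ lies in $\mathcal I$ with probability tending to one, and its value of $u$ tends to $-\infty$ in probability. The expansion (7) is uniform, and $\nu$ is continuous and strictly decreasing. It follows that $\sqrt n\,\lambda_\alpha\in\mathcal I$ with probability tending to one, and

$$
\nu(\sqrt n\,\lambda_\alpha)=\frac{\alpha}{1-\alpha}\,s_0+o_P(p).
$$

Applying (7) again gives $\mathrm{FDP}_\rho(\lambda_\alpha)\to\alpha$ in probability. Boundedness gives convergence in mean. The screening statement follows from (4), and $s_0=|E|$ with probability tending to one under (R3). ∎

## D Technical lemmas

### D.1 Proof of Lemma A.1

We use the standard decay argument for inverses of band matrices [18]. Put $h=\kappa^{-2}$ and $N=I-h\Omega$. Then $\|N\|_{\rm op}\le1-\kappa^{-4}$, and $N_{ef}=0$ when $d(e,f)>1$.

Let $P$ be any diagonal operator with entries in $[0,1]$. The $(e,f)$ entry of $(PN)^k$ vanishes for $k<d(e,f)$ and is at most $(1-\kappa^{-4})^k$ in absolute value. Hence $(I-PN)^{-1}$ is local, uniformly in $P$.

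**(a)** The operator $\Omega$ is bounded and has range one. Taking $P=I$ shows that $\Gamma=h(I-N)^{-1}$ is local. Taking $P=\mathbf 1_{\mathcal S^c}$ shows that $\Omega_{\mathcal S^c\mathcal S^c}^{-1}=h(I-PN)^{-1}P$ is local. Block inversion gives

$$
\Gamma_{\mathcal{SS}}^{-1}=\Omega-\Omega\,\Omega_{\mathcal S^c\mathcal S^c}^{-1}\,\Omega .
$$

**(b)** Since $\beta=B+\Omega(\xi-Y)$, the KKT conditions say that $Y_e$ is $(NY+hB+h\Omega\xi)_e$ clipped to $[-tw_e,tw_e]$. Clipping is monotone and 1-Lipschitz in its argument, and 1-Lipschitz in $t$. Thus

$$
Y-Y'=PN(Y-Y')+v,\qquad|v|\le h|B-B'|+h|\Omega(\xi-\xi')|+|t-t'|,
$$

for some $P$ as above. At coordinates where $|B-B'|_e>\max(t,t')$, take instead $P_e=0$ and $v_e=(Y-Y')_e$, so that $|v_e|\le2\max(t,t')$. Applying $(I-PN)^{-1}$ bounds $Y-Y'$. The claim follows from $U=\xi-Y$, $D=\Omega U$ and $y-B=Y+D$.

**(c)** Let $P,P'$ be the coordinate projections onto $\mathcal S,\mathcal S'$. The masked case follows from

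$$
P\Omega P-P'\Omega P'=(P-P')\Omega P+P'\Omega(P-P').
$$

For the Newton case, put $z=A_{\mathcal S}x-A_{\mathcal S'}x$. Then $z=0$ outside $\mathcal S\cup\mathcal S'$, and $\Gamma z=0$ on $\mathcal S\cap\mathcal S'$. Therefore

$$
\kappa^{-2}\|z\|_F^2\le\sum_{e\in\mathcal S\triangle\mathcal S'}z_e(\Gamma z)_e .
$$

By (a), both factors in the sum are bounded by $\mathcal M|x|$.

**(d)** Let $\Delta$ denote the change, and let $e=(i,j)$. Then $\Delta Y+\Gamma\Delta\beta=\Delta\xi$. Monotonicity of the subgradient gives $\Delta Y_f\,\Delta\beta_f\ge0$ for every $f$. Taking the inner product with $\Delta\beta$ yields

$$
\kappa^{-2}\|\Delta\beta\|_F^2\le2x\,\Delta\beta_e .
$$

So $\Delta\beta_e\ge0$ and $\Delta Y_e\ge x-C\sqrt{x\,\Delta\beta_e}$. Also $\Delta Y_e\ge0$, by monotonicity if $\Delta\beta_e>0$ and by the last bound otherwise. Either $\Delta\beta_e\ge x/(4C^2)$ or $\Delta Y_e\ge x/2$. In both cases $\Delta y_e\ge cx$. ∎

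### D.2 Proof of Lemma A.2

For $e=(i,j)$ and $f=(k,l)$, put

$$
J_{ef}=\operatorname{Cov}(X_iX_j,X_kX_l)=\Sigma_{ik}\Sigma_{jl}+\Sigma_{il}\Sigma_{jk}+\operatorname{cum}(X_i,X_j,X_k,X_l).
$$

Both $\xi$ and each $g^k$ have covariance $J$, and $\xi$ is uncorrelated with $g^k$. The choice of $R$ has two consequences for a far pair $e$.

- For $f,f'\in\mathcal B_e$, we have $J_{ff'}=\Gamma_{ff'}+O(n^{-2})$. By (A2), $\Gamma_{ff}=1$ and $|\Gamma_{ff'}|\le1-1/\kappa$ for $f\ne f'$.
- If neither $f$ nor its transpose lies in $\mathcal B_e$, then $J_{ef}=O(n^{-2})$. We call such pairs *separated*.

**Gaussian coupling.** We use Zaitsev's theorem [19] in the following form. A sum of independent centered vectors in $\mathbb R^j$, each of norm at most $b$, can be coupled with a centered Gaussian vector of the same covariance so that their distance exceeds a given $x>0$ with probability at most $C_je^{-x/(C_jb)}$. The coupling form follows from his bound by Strassen's theorem.

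Take a bounded number of entries of $\xi$ and, when $K$ is fixed, of $g^k$. The products $X_iX_j$ are uniformly sub-exponential. Truncating them at $n^{1/8}$ and recentering leaves summands of norm $O(n^{-3/8})$. The truncation probability and the changes in mean and covariance are $O(e^{-cn^{1/8}})$. Also, $\|M^{1/2}-M'^{1/2}\|_{\rm op}\le\|M-M'\|_{\rm op}^{1/2}$ for covariance matrices.

It follows that these entries can be coupled with any centered Gaussian vector whose covariance is within $O(1/n)$ of theirs. The distance is at most $n^{-1/4}$ outside an event of probability $O(e^{-cn^{1/8}})$, uniformly in the choice of entries.

**(a) and (e).** Part (a) follows from Bernstein's inequality and a union bound. For leave-one-out, use $g^k=\sqrt{n/(n-1)}\,(S_k^{\rm val}-S)$ and sub-exponential tails.

For $0\le s\le c\sqrt n$, we have $\mathbb Ee^{s|\xi_f|}\le2e^{Cs^2}$. Jensen's inequality gives the same bound, with new constants, for $(\mathcal M|\xi|)_e$. Chernoff's inequality proves (e).

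**(b)** Fix an integer $j>100\tau$. By the coupling, $j$ mutually separated far entries all exceed $t_*-2$ in absolute value with probability at most $p^{-j}n^{o(1)}$. The expected number of such tuples in one row is therefore $n^{o(1)}$.

A row with more than $n^{0.01}$ exceedances contains at least $(n^{0.01}/2)^j$ such ordered tuples, because balls of radius $O(R)$ have size $n^{o(1)}$. Markov's inequality and a union bound over rows prove (b).

**(c)** Two standard normal variables with correlation at most $1-1/\kappa$ in absolute value both exceed $x$ in absolute value with probability at most $4e^{-x^2/(2-1/\kappa)}$. This follows by considering their sum and difference. By the coupling, a far pair fails to be regular with probability at most

$$
n^{o(1)}\Big(p^{-2(1-3\delta)^2/(2-1/\kappa)}+p^{-(1+\delta)^2}\Big)\le p^{-1-2c}.
$$

Markov's inequality proves (c).

**(d)** First take $\psi_e=1$ or, for fixed $K$ and one split $k$, $\psi_e=\min\{(g_e^k)^2,\log^3n\}$. By (a), the truncation is inactive with probability tending to one. Let $H_e=\psi_e\mathbf 1\{|\xi_e|>t\}$.

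For $|t-t_*|\le1$, we have $\bar\Phi(t)=p^{-1}n^{o(1)}$. Shifting $t$ by $x\le n^{-c}$ changes this by a factor $1+O(x\log n)$. For separated far pairs $e,f$, the coupling therefore gives

$$
\mathbb EH_e=2\bar\Phi(t)\{1+O(n^{-1/5})\},\qquad\mathbb EH_eH_f=4\bar\Phi(t)^2\{1+O(n^{-1/5})\}.
$$

Each far pair is separated from all but $n^{o(1)}$ others, and only $pn^{o(1)}$ pairs are not far. Hence, for a small $c>0$,

$$
\mathbb E\Big(\sum_{e\text{ far}}b_eH_e-2\bar\Phi(t)\sum_eb_e\Big)^2\le p^2n^{-1/5+o(1)}+pn^{o(1)}\le p^{2-4c}.
$$

Apply Chebyshev's inequality with deviation $p^{1-c}$ on a grid of spacing $p^{-c}$. Monotonicity in $t$ extends the bound between grid points, with error $p^{1-c+o(1)}$. Averaging over $k$ and decreasing $c$ proves (d) for fixed $K$.

For leave-one-out, $K^{-1}\sum_k(g_e^k)^2$ is the sample variance of $X_iX_j$. All moments are bounded and $p\le n^\tau$. By Rosenthal's inequality, this variance is within $n^{-1/4}$ of $J_{ee}$ for all $e$, with probability tending to one. The claim thus reduces to $\psi_e=1$.

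**(f)** Fix $e=(i,j)$ with $i\ne j$, and an integer $x$. Set $\xi$ to zero outside the balls of radius $x$ around $(i,j)$ and $(j,i)$. By Lemma A.1(b), this changes $y_e(t_*)$ by at most $Ce^{-cx}$ in mean absolute value. A bounded number of entries remain. Replacing them by their Gaussian counterparts changes $y_e(t_*)$ by $o_P(1)$, uniformly in $e$.

By the last condition in (A4), the Gaussian entry at $\{i,j\}$ has conditional variance at least $1/(2\kappa^2)$ given the other unordered entries. Lemma A.1(d) then bounds the Gaussian probability of $\big||y_e|-t_*\big|\le3\epsilon$ by $C\epsilon$, where $C$ does not depend on $x$. Therefore

$$
\limsup_{n\to\infty}\,\max_{i\ne j}\Pr\big\{\big||y_{ij}(t_*)|-t_*\big|\le\epsilon_n\big\}\le C\epsilon+Ce^{-cx}/\epsilon .
$$

Let $x\to\infty$ and then $\epsilon\to0$. ∎
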